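# A Short Convergence Proof for an Iterative Method Computing the Resolvent of the Sum of a Maximal Monotone Operator and a Composite Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained total variation denoising leads to the resolvent of $S+B^*TB$, where $S$ and $T$ are maximal monotone operators on real Hilbert spaces and $B$ is bounded and linear. Chen and Tang proposed a relaxed fixed-point iteration for this resolvent and proved that its dual sequence converges weakly and its primal sequence converges strongly. We derive their entire theorem from one inequality, obtained by adding the monotonicity inequalities of $S$ and $T$. The proof uses no averaged operators, no dual problem, and no quoted convergence theorem. It assumes that the resolvent is defined at the given point, that the step size $\gamma>0$ satisfies $\kappa=1-\gamma\|B\|^2/4>0$, and that the relaxation parameters $\lambda_k\in(0,2\kappa)$ satisfy $\sum_k\lambda_k(2\kappa-\lambda_k)=+\infty$. These conditions are weaker than the original ones, and the proof also gives an explicit bound on the primal error.

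## 1. Introduction

The total variation denoising model of Rudin, Osher, and Fatemi [1], with the image restricted to a nonempty closed convex set $C$, is

$$\min_{x\in C}\ \frac12\|x-u\|^2+\mu\|x\|_{TV},\tag{1}$$

where $u$ is the noisy image and $\mu>0$. The total variation is a convex function of the discrete gradient, so (1) is an instance of

$$\min_{x\in H}\ \frac12\|x-u\|^2+f(x)+g(Bx),\tag{2}$$

with $f,g$ proper, lower semicontinuous, and convex, and $B$ linear. Replacing $\partial f$ and $\partial g$ by general monotone operators leads to the problem of computing

$$\bar x=J_{S+B^*TB}(u).\tag{3}$$

Here $H$ and $G$ are real Hilbert spaces, $S:H\to2^H$ and $T:G\to2^G$ are maximal monotone, $B:H\to G$ is bounded and linear, and $u\in H$. We assume that (3) is defined, that is,

$$u\in\operatorname{ran}(I+S+B^*TB).\tag{4}$$

This holds for every $u$ when $S+B^*TB$ is maximal monotone, which is the standing assumption of Chen and Tang [2]. Their iteration starts from any $y_0\in G$ and sets

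$$\begin{aligned}x_k&=J_S(u-\gamma B^*y_k),\\ y_{k+1}&=(1-\lambda_k)y_k+\lambda_k\,(I-J_{(1/\gamma)T})(y_k+Bx_k).\end{aligned}\tag{5}$$

Their main result [2, Theorem 12] takes $\gamma\in(0,2/\|B\|^2)$ and $\lambda_k\in(0,(4-\gamma\|B\|^2)/2)$ with $\sum_k\lambda_k(1-2\lambda_k/(4-\gamma\|B\|^2))=+\infty$. It states that $\{y_k\}$ converges weakly to a fixed point of the unrelaxed update, and that $x_k\to\bar x$ if also $\inf\lambda_k>0$.

### 1.1. Existing Work

For $S=0$, the fixed-point approach was introduced by Micchelli et al. [3] for subdifferentials and extended to monotone operators by Moudafi [4]. Chen and Tang [2] treated general $S$. They showed that the update is a composition of two averaged operators, found its averaging constant from the theorem of Ogura and Yamada [5], and applied the Krasnoselskii–Mann theorem. A second chain of estimates then gave the convergence of $\{x_k\}$. Adly and Le [6, Theorems 10 and 11] gave a shorter argument that needs only nonexpansiveness of the update. It also relies on the Krasnoselskii–Mann theorem, and it is confined to $\lambda_k<1$.

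A second route passes through duality. Combettes et al. [7] applied forward-backward splitting to the dual of (2), and Combettes and Vũ [8] did so for monotone inclusions. As noted in [2, Remark 14], (5) is a relaxed iteration of this type. This route places the work in the forward-backward convergence theorem [9, Theorem 26.14], after which one must return from the dual sequence to the primal one.

The work closest to ours in method is that of Aragón-Artacho and Torregrosa-Belén [10]. They analyzed Davis–Yin splitting, and hence forward-backward splitting, by adding monotonicity inequalities instead of composing averaged operators. We borrow this strategy. Their step sizes extend to four times the cocoercivity constant, a range also found in the work of Giselsson [11].

In this paper, we apply the strategy directly to $S$ and $T$. The resulting lower bound is symmetric in the fixed-point residual and the primal variable, so one inequality controls both with the same constant. Its first half drives the classical argument of Groetsch [12] and Opial [13], which we write out in full. Its second half gives strong convergence in one line.

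Section 2 lists the two standard facts needed for the main theorem, which is proved in Section 3. Section 4 specializes it to convex optimization, and Section 5 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $\to$ for strong convergence, $B^*$ for the adjoint of $B$, and $\operatorname{Fix}(Q)$ for the set of fixed points of $Q$. A weak cluster point of a sequence is the weak limit of a subsequence.

**Definition 1** (see [9], maximal monotone operator). An operator $A:H\to2^H$ is monotone if $\langle x-x',v-v'\rangle\ge0$ whenever $v\in Ax$ and $v'\in Ax'$. It is maximal monotone if, in addition, it has no proper monotone extension.

**Definition 2** (see [9], resolvent). The resolvent of a monotone operator $A$ is $J_A=(I+A)^{-1}$. It is single-valued on $\operatorname{ran}(I+A)$, and

$$x=J_A(w)\iff w-x\in Ax.\tag{6}$$

**Lemma 3** (Minty's theorem; see [9]). *If $A:H\to2^H$ is maximal monotone, then $J_A$ is defined on all of $H$.*

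**Lemma 4** (see [9]). *A bounded sequence in a Hilbert space has a weak cluster point. If it has only one, it converges weakly to that point.*

## 3. Computing the Resolvent Operator (3)

Fix $\gamma>0$ with $\gamma\|B\|^2<4$, and put $\kappa=1-\gamma\|B\|^2/4>0$. For $y\in G$, define

$$X(y)=J_S(u-\gamma B^*y),\qquad Q(y)=(I-J_{(1/\gamma)T})(y+BX(y)),\qquad R(y)=y-Q(y).$$

These maps are well defined by Lemma 3, and $Q$ is the operator of [2]. Since $BX(y)+R(y)=J_{(1/\gamma)T}(y+BX(y))$, relation (6) shows that $(x,r)=(X(y),R(y))$ if and only if

$$u-\gamma B^*y-x\in Sx\qquad\text{and}\qquad\gamma(y-r)\in T(Bx+r).\tag{7}$$

**Lemma 5.** *If (4) holds, there is $\bar y\in\operatorname{Fix}(Q)$ with $X(\bar y)=\bar x$.*

*Proof.* By (4), there is $v\in T(B\bar x)$ with $u-B^*v-\bar x\in S\bar x$. Thus (7) holds for $(y,x,r)=(v/\gamma,\bar x,0)$, and we take $\bar y=v/\gamma$. $\square$

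The next lemma contains the inequality on which the proof rests.

**Lemma 6.** *For all $y,z\in G$,*

$$\langle y-z,R(y)-R(z)\rangle\ \ge\ \kappa\max\Big\{\|R(y)-R(z)\|^2,\ \frac1\gamma\|X(y)-X(z)\|^2\Big\}.\tag{8}$$

*Proof.* Put $d=y-z$, $a=X(y)-X(z)$, and $b=R(y)-R(z)$. By (7) and the monotonicity of $S$ and $T$,

$$-\langle Ba,d\rangle-\frac1\gamma\|a\|^2\ge0,\qquad\langle Ba+b,\,d-b\rangle\ge0.$$

Add these inequalities, so that $\langle Ba,d\rangle$ cancels. With $s=\|b\|$, $t=\|a\|/\sqrt\gamma$, and $c=\sqrt\gamma\,\|B\|/2$, we get

$$\langle d,b\rangle\ \ge\ \|b\|^2+\langle Ba,b\rangle+\frac1\gamma\|a\|^2\ \ge\ s^2-2cst+t^2.$$

As $\kappa=1-c^2$, the last expression equals both $\kappa s^2+(t-cs)^2$ and $\kappa t^2+(s-ct)^2$. $\square$

We can now prove the main result.

**Theorem 7.** *Let $S:H\to2^H$ and $T:G\to2^G$ be maximal monotone, let $B:H\to G$ be bounded and linear, and let $u$ satisfy (4). Let $\gamma>0$ satisfy $\kappa=1-\gamma\|B\|^2/4>0$, and suppose that*

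$$\lambda_k\in(0,2\kappa),\qquad\tau_k:=\sum_{i=0}^k\lambda_i(2\kappa-\lambda_i)\to+\infty.\tag{9}$$

*Then, for any $y_0\in G$, the sequences generated by (5) have the following properties:*

*(i) $\{y_k\}$ converges weakly to a fixed point of $Q$.*

*(ii) $\{x_k\}$ converges strongly to $\bar x=J_{S+B^*TB}(u)$. With $\bar y$ as in Lemma 5,*

$$\|x_k-\bar x\|^2\le\frac{\gamma\,\|y_0-\bar y\|^2}{\kappa\sqrt{\tau_k}}.$$

*Proof.* Put $r_k=R(y_k)$, so that (5) reads $x_k=X(y_k)$ and $y_{k+1}=y_k-\lambda_kr_k$. For any $z\in G$, expanding $\|(y_k-z)-\lambda_k(r_k-R(z))\|^2$ and using (8) gives

$$\|y_{k+1}-z+\lambda_kR(z)\|^2\le\|y_k-z\|^2-\lambda_k(2\kappa-\lambda_k)\|r_k-R(z)\|^2.\tag{10}$$

Taking $z=y_{k+1}$ gives $\lambda_k^2\|r_{k+1}\|^2\le\lambda_k^2\|r_k\|^2$, so $\|r_k\|$ is nonincreasing. Taking $z\in\operatorname{Fix}(Q)$ shows that $\|y_k-z\|$ is nonincreasing. For $z=\bar y$, summing (10) therefore yields

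$$\tau_k\|r_k\|^2\le\sum_{i=0}^k\lambda_i(2\kappa-\lambda_i)\|r_i\|^2\le\|y_0-\bar y\|^2.\tag{11}$$

In particular, $\{y_k\}$ is bounded and $r_k\to0$.

(i) Suppose that $y_{k_j}\rightharpoonup w$. By (8),

$$\kappa\|r_{k_j}-R(w)\|^2\le\langle y_{k_j}-w,\ r_{k_j}-R(w)\rangle\to0,$$

so $R(w)=0$. Thus every weak cluster point lies in $\operatorname{Fix}(Q)$. If $w$ and $w'$ are two such points, then $\|y_k-w\|^2-\|y_k-w'\|^2$ converges, and hence so does $\langle y_k,w'-w\rangle$. The limit equals both $\langle w,w'-w\rangle$ and $\langle w',w'-w\rangle$, so $w=w'$. Lemma 4 now gives (i).

(ii) By (8) and (11),

$$\frac\kappa\gamma\|x_k-\bar x\|^2\le\langle y_k-\bar y,r_k\rangle\le\|y_0-\bar y\|\,\|r_k\|\le\frac{\|y_0-\bar y\|^2}{\sqrt{\tau_k}}\to0.\qquad\square$$

**Remark 8.** Theorem 7 contains [2, Theorem 12]. Indeed, maximal monotonicity of $S+B^*TB$ implies (4) by Lemma 3. Moreover, $2\kappa=(4-\gamma\|B\|^2)/2$ and

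$$\lambda_k(2\kappa-\lambda_k)=2\kappa\,\lambda_k\Big(1-\frac{2\lambda_k}{4-\gamma\|B\|^2}\Big),$$

so (9) is exactly the condition imposed there on $\{\lambda_k\}$. The choices $S=0$ and $B=I$ give [2, Corollaries 15 and 17], respectively.

The proof also allows $\gamma\|B\|^2\in[2,4)$ and does not use $\inf\lambda_k>0$. We claim no priority for these extensions, since they can also be reached through forward-backward theory [9–11]. Assumption (4) cannot be dropped from (i), because (7) with $r=0$ shows that it holds whenever $Q$ has a fixed point.

**Remark 9.** In [2], a fixed point of $Q$ is obtained from the assertion in Lemma 10 of that paper that $X(y)=\bar x$ implies $Q(y)=y$. This implication can fail. Take $H=G=\mathbb R$, $B=I$, and $T=0$, and let $S$ be the normal cone operator of $\{0\}$. Then $X(y)=0=\bar x$ for every $y$, whereas $\operatorname{Fix}(Q)=\{0\}$. Only the existence of a suitable fixed point is needed, and Lemma 5 supplies it.

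**Remark 10.** Table 1 compares the available proofs. The Krasnoselskii–Mann argument is not quoted above: it is carried out in (10), (11), and part (i). What is removed is the calculus of averaged operators, the passage to the dual inclusion, and the separate analysis of $\{x_k\}$.

TABLE 1: Ingredients of the convergence proofs for (5).

| Proof | Covers $\lambda_k\ge1$ | Substantial results quoted | Convergence of $\{x_k\}$ |
|---|---|---|---|
| Chen and Tang [2] | Yes | Composition of averaged operators; Krasnoselskii–Mann theorem | Second chain of estimates, using $\inf\lambda_k>0$ |
| Adly and Le [6] | No | Krasnoselskii–Mann theorem | Second limiting argument, using $\inf\lambda_k>0$ |
| Duality [2, Remark 14] | Yes | Relaxed forward-backward theorem | Transferred from the dual iteration |
| Theorem 7 | Yes | None beyond Lemmas 3 and 4 | Read off from (8) |

## 4. Application to Convex Optimization Problem

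Let $\Gamma_0(H)$ be the class of proper lower semicontinuous convex functions on $H$. We use two standard facts [9]. First, for $f\in\Gamma_0(H)$, the operator $\partial f$ is maximal monotone, and $J_{\partial f}(u)=\operatorname{prox}_f(u)$ is the unique minimizer of $\frac12\|\cdot-u\|^2+f$. Second, if $\varphi\in\Gamma_0(G)$, $L:H\to G$ is bounded and linear, and $0\in\operatorname{core}(L(\operatorname{dom}f)-\operatorname{dom}\varphi)$, then $\partial(f+\varphi\circ L)=\partial f+L^*(\partial\varphi)L$. Here "core" denotes the algebraic interior.

**Problem 11.** Let $f\in\Gamma_0(H)$, $g\in\Gamma_0(G)$, and $u\in H$. Let $L:H\to G$ be bounded and linear, and let $h\in\operatorname{core}(L(\operatorname{dom}f)-\operatorname{dom}g)$. Solve

$$\min_{x\in H}\ \frac12\|x-u\|^2+f(x)+g(Lx-h).\tag{12}$$

**Theorem 12.** *In the setting of Problem 11, let $\gamma>0$ satisfy $\kappa=1-\gamma\|L\|^2/4>0$, and let $\{\lambda_k\}$ satisfy (9). For any $y_0\in G$, set*

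$$\begin{aligned}x_k&=\operatorname{prox}_f(u-\gamma L^*y_k),\\ y_{k+1}&=(1-\lambda_k)y_k+\lambda_k\,(I-\operatorname{prox}_{(1/\gamma)g})(y_k+Lx_k-h).\end{aligned}\tag{13}$$

*Then $\{x_k\}$ converges strongly to the solution of (12).*

*Proof.* Take $\varphi=g(\cdot-h)$, $S=\partial f$, $T=\partial\varphi$, and $B=L$. By the two facts above, $S+B^*TB=\partial(f+\varphi\circ L)$ is maximal monotone, so (4) holds and $\bar x$ solves (12). Since $J_{(1/\gamma)T}=h+\operatorname{prox}_{(1/\gamma)g}(\cdot-h)$, iteration (13) coincides with (5). Theorem 7(ii) applies. $\square$

**Remark 13.** Theorem 12 contains [2, Theorem 20]. For the denoising model (1), $f$ is the indicator function of $C$, $L$ is the discrete gradient, $h=0$, and $g$ is finite everywhere. The condition on $h$ is then automatic, and $\operatorname{prox}_f$ is the projection onto $C$. Numerical experiments with this iteration are reported in [2, Section 5].

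## 5. Conclusions

Under the solvability assumption (4), the step-size condition $0<\gamma$, $\gamma\|B\|^2<4$, and the relaxation condition (9), both conclusions of the theorem of Chen and Tang follow from the single inequality (8). Its residual term gives the weak convergence of $\{y_k\}$, and its primal term gives the strong convergence of $\{x_k\}$ with an error bound. We do not claim that this bound is optimal.
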